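\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\so}{{\mathbf{s_0}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\rk}{r_{\mathrm{kNN}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eop}{\hfill$\square$}

\title{\textbf{A short proof of the convergence of $k$-nearest neighbors prediction for spatial data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

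\begin{document}
\maketitle

\begin{center}\rule{1\linewidth}{1.5pt}\end{center}
\noindent\textbf{Abstract}\\
This paper gives a short, self-contained proof of the almost complete convergence, with rate, of the spatial $k$-nearest neighbors predictor of Ahmed, Ndiaye, Attouch and Dabo-Niang. One elementary deviation inequality is applied twice, first to count the covariates in small cubes and then to average the noise given the covariates. The original statement has to be corrected: the limit is the conditional mean of the response, the noise must have moments, and the kernel and the domain must be nondegenerate. The mixing conditions, the numbers of neighbors and the rate are unchanged. We use three moments for convergence and six for the rate, and show that no smaller orders work over the whole range of parameters.
\begin{center}\rule{1\linewidth}{1.5pt}\end{center}

\section{Introduction}
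In soil surveys, marine ecology and many other field studies, a costly variable is measured at some sites while cheaper covariates are available everywhere. Predicting the first from the second is a regression problem with dependent observations. Kriging treats it through a parametric covariance model. Nonparametric methods, developed for random fields since \cite{tran}, rely on a mixing condition instead.

Among these methods, \cite{dty} studied a predictor with one kernel on the covariates and another on the sites. \cite{anad} chose both bandwidths by a $k$-nearest neighbors ($k$-NN) rule. Their main result (Theorem~1, with the rate in Corollary~1) is the almost complete convergence of this predictor. They deduce it from uniform convergence of the regression estimate. To obtain the latter, they bracket the random bandwidth as in \cite{collomb}, using a covariance estimate for small balls, spatial blocks and a coupling lemma of \cite{ctw}. They then invoke the uniform convergence theorem of \cite{dty} for the two bracketing estimates.

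For independent data there is a more direct route: bound the $k$-NN radius, then average the noise with the covariates held fixed \citep[see][]{kpotufe,jiang}. On lattices, \cite{bouka} follows this route for the unweighted estimate and obtains convergence in probability under covariance conditions. \cite{ghl} study the radius for mixing sequences. These results do not give almost complete convergence under the mixing conditions considered here.

The present paper shows that the direct route does give it. The proof rests on three observations.
\begin{itemize}
\item[(i)] The predictor is a weighted mean, so the bandwidth and the total weight need only be known up to constant factors.
\item[(ii)] The number of neighbors is much larger than the square root of the sample size. A crude count of the covariates in cubes therefore gives these bounds.
\item[(iii)] In the model of \cite{anad} the noise is independent of the covariate field. Given that field, the random bandwidth and the random point of prediction are constants.
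\end{itemize}
No bracketing of estimates, density estimation, uniform convergence of the regression estimate or result on fixed bandwidths is then needed. The one probabilistic tool is an inequality of Fuk--Nagaev type, which we prove in full. Related inequalities are in \citet[Theorem~6.2]{rio2000} for sequences and in \cite{vkf} for lattices. Our proof combines the blocks of \cite{tran} with the classical exponential martingale \citep[see][]{freedman}. It uses no coupling and treats the two mixing conditions of \cite{anad} together.

The printed theorem asserts that the predictor approaches the response itself, and its noise is only required to be integrable. In this literal form it is false. We prove the corrected statement, and Remark~\ref{rem} lists the changes.

Section~\ref{model} recalls the predictor and Section~\ref{main} states the results. Section~\ref{counter} gives the counterexamples behind the corrections, and Section~\ref{concl} concludes. The proofs of the results of Section~\ref{main} are in the Appendix.

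\section{The model and the predictor}\label{model}
Consider a field $Z_\bi=(X_\bi,Y_\bi)\in\R^d\times\R$, $\bi\in\mathbb{N}^N$, on a complete probability space, with
\[
Y_\bi=r(X_\bi)+\eps_\bi .
\]
As in \cite{anad}, the field $(\eps_\bi)$ is centered and independent of the field $(X_\bi)$. Let $\mathcal{I}_\bn=\prod_{l=1}^N\{1,\dots,n_l\}$, where the ratios $n_l/n_{l'}$ are bounded, and write $n=n_1\cdots n_N$. We observe $X_\so$ at a site $\so\in\mathcal{I}_\bn$, and $Z_\bi$ on $\mathcal{O}_\bn=\mathcal{I}_\bn\setminus\{\so\}$. The densities of $X_\bi$ and $X_\so$ are $f_\bi$ and $f$. We write $B(x,t)$ for a closed Euclidean ball and $|I|$ for the cardinality of a set $I$.

Let $k<k'$ be integers depending on $\bn$. Put $\tau_\bi=\|(\bi-\so)/\bn\|$, with coordinatewise division. Let $h$ be the $k'$-th smallest of the $\tau_\bi$, $\bi\in\mathcal{O}_\bn$, and let $\cV=\{\bi\in\mathcal{O}_\bn:\tau_\bi\le h\}$. For $x\in\R^d$, let $H_x$ be the $k$-th smallest of the distances $\|X_\bi-x\|$, $\bi\in\cV$. Given nonnegative Borel kernels $K_1$ and $K_2$, set
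\[
w_\bi(x)=K_1\Big(\frac{x-X_\bi}{H_x}\Big)K_2\Big(\frac{\tau_\bi}{h}\Big),\qquad
\rk(x)=\frac{\sum_{\bi\in\mathcal{O}_\bn}w_\bi(x)Y_\bi}{\sum_{\bi\in\mathcal{O}_\bn}w_\bi(x)},\qquad
\widehat{Y}_\so=\rk(X_\so).
\]
The empirical mean is used when the denominator vanishes.

A sequence $\Delta_\bn\ge0$ tends to $0$ almost completely (a.co.) if $\sum_\bn\Pb(\Delta_\bn>t)<\infty$ for every $t>0$. It is $\mathcal{O}(v_\bn)$ a.co. if $\sum_\bn\Pb(\Delta_\bn>Cv_\bn)<\infty$ for some $C$. Note that $\sum_\bn n^{-p}\le(\sum_{j\ge1}j^{-p})^N<\infty$ for $p>1$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $\bn$ and may change from line to line.

\section{Main results}\label{main}
For two $\sigma$-fields, let $\alpha(\mathcal{A},\mathcal{B})$ be the supremum of $|\Pb(A\cap B)-\Pb(A)\Pb(B)|$ over $A\in\mathcal{A}$, $B\in\mathcal{B}$. We assume that, for disjoint finite sets of sites $S$ and $S'$,
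\begin{equation}\label{mix}
\alpha\big(\sigma(Z_\bi,\bi\in S),\sigma(Z_\bi,\bi\in S')\big)\le C\,\psi(|S|,|S'|)\,\mathrm{dist}(S,S')^{-\theta},
\end{equation}
where $\psi$ is symmetric and nondecreasing in each variable. Let $D\subset\R^d$ be compact. The following hypotheses are those of \cite{anad}, with their numbering, reduced to the parts that we use.
\begin{itemize}
\item[(H1)] On $D$, the function $r$ is Lipschitz and $c\le f\le C$.
\item[(H2)] $k'\sim n^\gamma$ and $k\sim n^{\tg}$, with $1/2<\tg<\gamma<1$.
\item[(H3)] $K_1$ is bounded and vanishes outside a ball $B(0,L)$.
\item[(H4)] $c\,\ind_{[0,\rho]}\le K_2\le C\,\ind_{[0,\rho]}$ on $\R_+$, for some $\rho>0$.
\item[(H5)] For $\bi\ne\bj$, the density $f_{\bi\bj}$ of $(X_\bi,X_\bj)$ satisfies $f_{\bi\bj}(x,y)\le C$ and $|f_{\bi\bj}(x,y)-f_\bi(x)f_\bj(y)|\le C$ on $D\times D$.
\item[(H6)] $\psi(p,q)\le C\min(p,q)$ and, for some $2<s<1/(1-\tg)$,
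\[(1-s(1-\tg))\,\theta>N\big((2+s(2-\tg))d+2s(2+\gamma-\tg)\big).\]
\item[(H7)] $\psi(p,q)\le C(p+q+1)^{\tb}$ with $\tb\ge1$ and, for some $2<s<1/(1-\tg)$,
\[(1-s(1-\tg))\,\theta>N\big(2+(2+s(2-\tg))d+s(4+2\tb+2\gamma-3\tg)\big).\]
\item[(H8)] $\sup_{x\in D,\,\bi\in\cV}|f_\bi(x)-f(x)|\to0$.
\end{itemize}
These hypotheses allow $K_1=0$, say nothing outside $D$, and do not control the tails of the noise. We therefore predict at covariate values in a compact set $D_0\subset D$, and we make two more conditions explicit.
\begin{itemize}
\item[(A)] There is $c_0>0$ with the following properties. Almost surely, every $X_\bi$ within distance $c_0$ of $D_0$ belongs to $D$. For $x\in D_0$ and $0<t\le c_0$, the set $\{y\in D:K_1((x-y)/t)\ge c_0\}$ contains a ball of radius $c_0t$.
\item[(M$_q$)] $\sup_\bi\Ex|\eps_\bi|^q<\infty$.
\end{itemize}

\begin{remark}\label{rem}\upshape\mbox{}
\begin{enumerate}
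\item We change the printed theorem in three ways: $Y_\so$ is replaced by $r(X_\so)$, the noise satisfies (M$_q$), and the error is measured when $X_\so$ lies in a set $D_0$ satisfying (A). Section~\ref{counter} shows that the first two changes are forced. We do not claim that (A) is the weakest possible nondegeneracy condition.
\item Condition (A) holds for every compact $D_0$ in the interior of $D$, as soon as $K_1$ is positive at one of its points of continuity. It also holds for $D_0=D$ if $D$ is a convex body containing all the covariates and $K_1\ge c$ near $0$. In that case there is no restriction on $X_\so$.
\item Several original assumptions are dropped: the Lipschitz continuity of $f$, the monotonicity of $K_1$ along rays, and all conditions on densities involving the responses.
\item The original proofs also sum over $\mathcal{I}_\bn\setminus\{\so\}$. Ours applies to any observed set for which the count \eqref{sites} below holds.
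\end{enumerate}
\end{remark}

Write
\[
\Delta_\bn=\big|\widehat{Y}_\so-r(X_\so)\big|\,\ind_{\{X_\so\in D_0\}},\qquad
a=\Big(\frac{k}{k'}\Big)^{1/d},\qquad v=a+\Big(\frac{\log n}{k}\Big)^{1/2},\qquad \delta=\frac{2\tg-1}{4}.
\]

\begin{theorem}\label{th}
Assume (H1)--(H5), (H8), one of (H6) and (H7), (A) and (M$_3$). Then, for all large $n$ and all $t\ge v$,
\begin{equation}\label{master}
\Pb(\Delta_\bn>Ct)\le Cn^{-3/2}+Ck^{-2}+Ck\,\sup_\bi\Pb\Big(|\eps_\bi|>\frac{t\,k^{1-\delta}}{\log n}\Big).
\end{equation}
In particular, $\Delta_\bn\to0$ a.co.
\end{theorem}

\begin{corollary}\label{cor}
If moreover (M$_6$) holds, then
\[
\Delta_\bn=\mathcal{O}\left(\Big(\frac{k}{k'}\Big)^{1/d}+\Big(\frac{\log n}{k}\Big)^{1/2}\right)\quad a.co.
\]
\end{corollary}

\cite{anad} pass through uniform versions of these results (their Lemmas~1 and~2). We do not need them, and Section~\ref{counter} shows that they fail for some kernels covered by Theorem~\ref{th}. Our method recovers them under the following regularity condition.
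\begin{itemize}
\item[(R)] For $0<\eta\le1$ there is a Borel function $\omega_\eta$ with $\int\omega_\eta\le C\eta$ such that $|K_1(y')-K_1(y)|\le\omega_\eta(y)$ whenever $\|y'-y\|\le\eta$.
\end{itemize}
Given (H3), this holds for Lipschitz kernels and for nonincreasing radial kernels, including the indicator of a ball.

\begin{proposition}\label{unif}
Add (R) to the assumptions of Theorem~\ref{th}. Then $\sup_{x\in D_0}|\rk(x)-r(x)|$ tends to $0$ a.co. under (M$_4$), and is $\mathcal{O}(v)$ a.co. under (M$_8$).
\end{proposition}

\section{Counterexamples to the uncorrected statements}\label{counter}
In this section $N=1$, $\so=1$, $r=0$, $K_2=\ind_{[0,1]}$, $D=B(0,2)$ and $D_0=B(0,1)$. The covariates are i.i.d. standard Gaussian, and the noise is i.i.d. with a bounded continuous density. In the first two examples $d=1$ and $K_1=\ind_{[-1,1]}$. All three examples satisfy (A) and the full hypotheses of \cite{anad}, with $\theta$ as large as we wish.

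\subsection{The limit}
Let the noise be standard Gaussian. Since $Y_\so=\eps_\so$ is independent of $(\widehat{Y}_\so,X_\so)$, we have $\Pb(|\widehat{Y}_\so-Y_\so|\le1\mid X_\so)\le2/\sqrt{2\pi}<1$. So $\widehat{Y}_\so-Y_\so$ does not tend to $0$, even in probability.

\subsection{The moments}
Let the noise have Student's law with $p>2$ degrees of freedom, so that (M$_q$) holds for all $q<p$. Given the covariates, $\widehat{Y}_\so$ is the mean of $k$ noise variables. L\'evy's inequality for independent symmetric variables states that $\Pb(\max_j|\eps_j|>y)\le2\Pb(|\sum_j\eps_j|>y)$. Hence
\[
\Pb(\Delta_\bn>t)\ge c\min\{1,k(kt)^{-p}\}\qquad\text{when }kt\ge1 .
\]
If $p<3$, choose $\tg$ with $\tg(p-1)<1$. The bound is not summable for $t=1$. If $p<6$, choose $\tg,\gamma$ with $\tg(p/2-1)<1$ and $3\tg/2<\gamma<1$. Then $v\sim(\log n/k)^{1/2}$, and the bound is not summable for $t=Cv$, whatever $C$ is. Thus the orders $3$ and $6$ cannot be lowered in Theorem~\ref{th} and Corollary~\ref{cor}. Since we may take $s<p$, it would not suffice to read the parameter $s$ of (H6) as a moment order.

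\subsection{Uniform convergence}
Let $d=2$ and let the noise be standard Gaussian. Take a dense $G_\delta$ subset of the unit circle of length zero, and let $\Gamma$ be the cone that it generates. The kernel $K_1=\ind_{B(0,1)}(1+\ind_\Gamma)$ is nonincreasing along rays.

Fix $S\subset\cV$ and the values of $X_\bi$, $\bi\in S$. By Baire's theorem there is a sequence $x_l\to0$ with $x_l-X_\bi\in\Gamma$ for all $l$ and all $\bi\in S$. Since $\Gamma$ is a null set, almost surely $x_l-X_\bj\notin\Gamma$ for all $l$ and all $\bj\in\cV\setminus S$. The existence of a sequence with both properties is an analytic, hence measurable, event. By Fubini's theorem, it holds almost surely for all $S$ at once.

Now take $S=\{\bi\in\cV:\eps_\bi>0\}$. For large $l$, the points $x_l$ and $0$ have the same $k$ nearest neighbors, indexed by a set $J$ that is independent of the noise. Therefore
\[
\sup_{x\in D_0}\rk(x)\ge\frac{\sum_{\bi\in J}(1+\ind_{\{\eps_\bi>0\}})\eps_\bi}{\sum_{\bi\in J}(1+\ind_{\{\eps_\bi>0\}})}\longrightarrow\frac{2}{3\sqrt{2\pi}}>0\quad\text{in probability}.
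\]

\section{Conclusion}\label{concl}
The almost complete convergence of the spatial $k$-NN predictor and its rate follow from one deviation inequality and a count of points in cubes. Conditioning on the covariates removes the difficulty of the random bandwidth, and it also covers kernels for which uniform convergence fails. The argument uses the independence of the noise and the covariates, which is part of the regression model. Class labels do not have this structure in general, and the classification rule of \cite{anad} is not treated here.

\section{Appendix}
Rescaling a kernel does not change the predictor, so we take $K_1,K_2\le1$.

\subsection*{Technical lemmas}
Both lemmas are stated under the assumptions of Theorem~\ref{th}.

\begin{lemma}\label{dev}
Let $k\le m\le\ell\le n$, $u\ge\sqrt{m\log n}$ and $T=u/(\ell^\delta\log n)$. Let $I$ be a set of at most $m$ sites. For $\bi\in I$, let $\xi_\bi$ be a centered function of $Z_\bi$ with $\Ex|\xi_\bi|^3\le C$. Then, with constants that do not depend on these choices,
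\[
\Pb\Big(\Big|\sum_{\bi\in I}\xi_\bi\Big|>Cu,\ \max_{\bi\in I}|\xi_\bi|\le T\Big)\le Cm\,\ell^{-d-2}.
\]
\end{lemma}

\begin{lemma}\label{weights}
There is an event $\mathcal{E}$, determined by the covariates, with $\Pb(\mathcal{E}^c)\le Cn^{-3/2}$, on which the following holds for every $x\in D_0$. We have $c_1a\le H_x\le C_1a$, at most $Ck$ of the weights $w_\bi(x)$ are nonzero, and
\begin{equation}\label{split}
|\rk(x)-r(x)|\le Ca+\frac{C}{k}\Big|\sum_\bi w_\bi(x)\eps_\bi\Big| .
\end{equation}
\end{lemma}

\subsection*{Proof of Lemma~\ref{dev}}
We use the classical inequalities of \cite{ibragimov} and \cite{davydov}: with $\alpha=\alpha(\sigma(\xi),\sigma(\zeta))$,
\begin{equation}\label{cov}
|\Cov(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty,\qquad
|\Cov(\xi,\zeta)|\le12\alpha^{1/3}\|\xi\|_3\|\zeta\|_3 .
\end{equation}
As in \cite{rio1993}, both follow from $\Cov(\xi,\zeta)=\iint\Cov(\ind_{\{\xi>x\}},\ind_{\{\zeta>y\}})\,dx\,dy$. For variables of norm one, the absolute value of the integrand is at most $\alpha\ind_{\{|x|,|y|\le1\}}$ in the first case and $\min(\alpha,|x|^{-3},|y|^{-3})$ in the second.

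Put $\beta=0$ under (H6) and $\beta=\tb$ under (H7). Since $s>2$, we have $0<1-s(1-\tg)<4\delta$, and the right side of the condition on $\theta$ exceeds $4N(d+2+\beta)$ in both cases. Thus
\begin{equation}\label{theta}
\theta\delta/N>d+2+\beta,\qquad\text{and in particular }\theta>3N .
\end{equation}

\emph{Truncation.} Let $\zeta_\bi$ be $\xi_\bi\ind_{\{|\xi_\bi|\le T\}}$ minus its mean. Since the $\xi_\bi$ are centered, the absolute values of these means add up to at most $Cm/T^2\le Cn^{2\delta}\log n\le C\sqrt{k}\le Cu$. So it suffices to bound $\Pb(|\sum\zeta_\bi|>Cu)$.

\emph{Blocks.} Tile the lattice with cubes of side $b=\lfloor\ell^{\delta/N}\rfloor$, and sort them into $2^N$ classes by the parities of their positions. Two cubes of one class are at distance at least $b$. Fix a class, let $I_1,I_2,\dots$ be the nonempty intersections of its cubes with $I$, and put
\[
S_j=\frac{\log n}{2u}\sum_{\bi\in I_j}\zeta_\bi .
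\]
Then $|S_j|\le1$, because $|\zeta_\bi|\le2T$ and $|I_j|\le\ell^\delta$. By \eqref{mix} and \eqref{cov}, $|\Cov(\zeta_\bi,\zeta_\bj)|\le C(1+\|\bi-\bj\|)^{-\theta/3}$, which is summable over $\bj$. Hence $\sum_j\Ex S_j^2\le Cm(\log n/u)^2\le C\log n$.

\emph{Martingale.} Let $G_j=\Ex(e^{S_j}\mid S_1,\dots,S_{j-1})$, and set
\[
M=\prod_j\frac{e^{S_j}}{G_j},\qquad R=\sum_j|G_j-\Ex e^{S_j}| .
\]
Successive conditioning gives $\Ex M=1$. The mean of the $j$-th term of $R$ is the covariance of $e^{S_j}$ with the sign of $G_j-\Ex e^{S_j}$, and this sign depends only on the earlier blocks. So \eqref{mix}, \eqref{cov} and \eqref{theta} give
\[
\Ex R\le Cb^{-\theta}\sum_j\psi(|I|,|I_j|)\le Cm\,\ell^{\beta-\theta\delta/N}\le Cm\,\ell^{-d-2}.
\]
We have $\log G_j\le G_j-1$, and $\Ex e^{S_j}\le1+\Ex S_j^2$ because $e^y\le1+y+y^2$ on $[-1,1]$. Therefore
\[
\sum_jS_j=\log M+\sum_j\log G_j\le\log M+R+C\log n .
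\]
By Markov's inequality, $M\le n^{d+2}$ and $R\le1$ outside an event of probability at most $Cm\,\ell^{-d-2}$. Then $\sum_jS_j\le C\log n$, that is, the $\zeta_\bi$ of the class add up to at most $Cu$. Apply this to each class and to $-\zeta_\bi$. \eop

\subsection*{Proof of Lemma~\ref{weights}}
Only the sites of $\cU=\{\bi\in\mathcal{O}_\bn:\tau_\bi\le\rho h\}$ carry weight. For $Cn^{-1/N}\le t\le1$, the number of sites with $\tau_\bi\le t$ lies between $cnt^N$ and $Cnt^N$. So $h^N$ is of order $k'/n$, and
\begin{equation}\label{sites}
ck'\le|\cU\cap\cV|\le|\cU\cup\cV|\le Ck' .
\end{equation}
By (H1) and (H8), $c\le f_\bj\le C$ on $D$ for $\bj\in\cV$. Since (H5) bounds $f_\bi(x)f_\bj(y)$, we also have $f_\bi\le C$ on $D$ for every $\bi$.

Tile $\R^d$ with cubes $Q$ of side $a/\log n$. At most $C(k'/k)\log^dn\le Cn^{1/2}$ of them meet $D$. For each of these, count the $X_\bi$ in $Q\cap D$, once over $\cU\cup\cV$ and once over $\cU\cap\cV$. Apply Lemma~\ref{dev} to the centered indicators, with $m=\ell=n$ and $u=\sqrt{n\log n}$, so that $T\ge1$. On an event $\mathcal{E}$ with $\Pb(\mathcal{E}^c)\le Cn^{1/2}n^{-2}$, every count is within $C\sqrt{n\log n}$ of its mean. We remove from $\mathcal{E}$ the null event in (A).

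Because $\tg>1/2$, this error is negligible compared with $k'\,\mathrm{vol}(Q)=k/\log^dn$. So the first count is at most $Ck'\,\mathrm{vol}(Q)$, and the second is at least $ck'\,\mathrm{vol}(Q)$ if $Q\subset D$. Let $B$ be any ball of radius $t\ge2\sqrt{d}\,a/\log n$. Summing over the cubes that meet $B$, or over those inside $B$, gives on $\mathcal{E}$
\begin{align}
|\{\bi\in\cU\cup\cV:X_\bi\in B\cap D\}|&\le Ck\,(t/a)^d,\label{up}\\
|\{\bi\in\cU\cap\cV:X_\bi\in B\}|&\ge ck\,(t/a)^d\qquad\text{if }B\subset D.\label{low}
\end{align}

Let $x\in D_0$ and $t\le c_0$. By (A) and (H3), the covariates in $B(x,t)$ lie in $D$, and $B(x,Lt)\cap D$ contains a ball of radius $c_0t$. Hence \eqref{up} gives $H_x\ge c_1a$ for a small $c_1$, and \eqref{low} gives $H_x\le C_1a$ for a large $C_1$.

If $w_\bi(x)\ne0$, then $\|X_\bi-x\|\le LC_1a$, so $X_\bi\in D$ and $|r(X_\bi)-r(x)|\le Ca$. By \eqref{up} there are at most $Ck$ such sites. By \eqref{low} and (H4), the ball given by (A) for $t=H_x$ contains at least $ck$ covariates of weight at least $c$. Thus $\sum_\bi w_\bi(x)\ge ck$. Writing $Y_\bi-r(x)=(r(X_\bi)-r(x))+\eps_\bi$ now gives \eqref{split}. \eop

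\subsection*{Proofs of Theorem~\ref{th} and Corollary~\ref{cor}}
Condition on all the covariates, including $X_\so$, and suppose that $\mathcal{E}$ holds and $X_\so\in D_0$. The weights $w_\bi=w_\bi(X_\so)$ are now constants in $[0,1]$, and at most $m=Ck$ of them are nonzero. By independence, the law of the noise field is unchanged. For constant weights, $\xi_\bi=w_\bi\eps_\bi=w_\bi(Y_\bi-r(X_\bi))$ is a centered function of $Z_\bi$. Since $t\ge v$, Lemma~\ref{dev} applies with $\ell=m$ and $u=mt$, and gives
\[
\Pb\Big(\Big|\sum_\bi w_\bi\eps_\bi\Big|>Ckt\Big)\le Ck^{-2}+Ck\,\sup_\bi\Pb\Big(|\eps_\bi|>\frac{t\,k^{1-\delta}}{\log n}\Big).
\]
Combining this with \eqref{split} and integrating over the covariates proves \eqref{master}.

The first two terms of \eqref{master} are summable, since $k^{-2}\sim n^{-1-4\delta}$. For fixed $t>0$, Markov's inequality and (M$_3$) bound the third by $Ct^{-3}k^{-2+3\delta}\log^3n\le Ct^{-3}n^{-1-\delta}\log^3n$. This is summable, and Theorem~\ref{th} follows.

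For the corollary take $t=v$. Since $kv^2\ge1$ and $v\ge k/k'$, we have $(kv^2)^3\ge(kv^2)^{2\delta}\ge k^{6\delta}(k')^{-4\delta}$. Under (M$_6$) the third term is therefore at most
\[
Ck^{-2+6\delta}(kv^2)^{-3}\log^6n\le Ck^{-2}(k')^{4\delta}\log^6n\le Cn^{-1-4\delta(1-\gamma)}\log^6n,
\]
which is summable. \eop

\subsection*{Proof of Proposition~\ref{unif}}
This proof is not used above. Let $t\ge v$. Take an $av$-net of $D_0\times[c_1a,C_1a]$ with at most $Ca^{-d}v^{-d-1}\le Ck'k^{(d-1)/2}$ points. For a net point $(y,H)$ and $\bi\in\cU$, put
\[
p_\bi=K_1\Big(\frac{y-X_\bi}{H}\Big)K_2\Big(\frac{\tau_\bi}{h}\Big),\qquad q_\bi=\omega_{C_2v}\Big(\frac{y-X_\bi}{H}\Big),
\]
where we may assume $\omega_\eta\le\ind_{B(0,L+1)}$. On $\mathcal{E}$, each pair $(x,H_x)$ with $x\in D_0$ is within $av$ of a net point. If $w_\bi(x)$ or $p_\bi$ is nonzero, then $\|X_\bi-y\|\le Ca$, so the two arguments of $K_1$ differ by at most $C_2v$ for a suitable constant $C_2$. Hence $|w_\bi(x)-p_\bi|\le q_\bi$, and
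\begin{equation}\label{three}
\Big|\sum w_\bi(x)\eps_\bi\Big|\le\Big|\sum p_\bi\eps_\bi\Big|+\Big|\sum q_\bi(|\eps_\bi|-\Ex|\eps_\bi|)\Big|+C\sum q_\bi .
\end{equation}

Consider the last sum, and put $\sigma=(a^dv)^{1/3}$. By (R), $\Ex q_\bi^3\le\Ex q_\bi\le C\sigma^3$, so $\sum\Ex q_\bi\le Ckv$. Apply Lemma~\ref{dev} to $(q_\bi-\Ex q_\bi)/\sigma$ with $m=Ck'$, $\ell=n$ and $u=kv/\sigma$. From $kv\ge\sqrt{k}$ and (H2) we get $u\ge(kk')^{1/3}\ge\sqrt{m\log n}$ and $T\ge1/\sigma$. So $\sum q_\bi\le Ckv$ outside an event of probability at most $Ck'n^{-d-2}$.

On $\mathcal{E}$, the other two sums on the right of \eqref{three} have at most $Ck$ nonzero terms, by \eqref{up}. Condition on the covariates and apply Lemma~\ref{dev} to each, with $m=Ck$, $\ell=n$ and $u=mt$. The level $T$ is then at least $T_0=kt/(n^\delta\log n)$, which tends to infinity. The single event $\{\max_{\bi\in\cU}|\eps_\bi|\le T_0\}$ thus ensures $\max|\xi_\bi|\le T$ at all net points. A union bound over the net and \eqref{split} give
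\[
\Pb\Big(\sup_{D_0}|\rk-r|>Ct\Big)\le Cn^{-3/2}+C(k')^2k^{(d-1)/2}n^{-d-2}+Ck'\sup_\bi\Pb(|\eps_\bi|>T_0).
\]
The middle term is at most $Cn^{2\gamma-3}$. For fixed $t$ we have $T_0\ge ct\,n^{1/2}/\log n$, and for $t=v$ we have $T_0\ge cn^{1/4}/\log n$. Under (M$_4$) and (M$_8$) respectively, the last term is $\mathcal{O}(n^{\gamma-2}\log^8n)$. All three terms are summable. \eop

\end{document}
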